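# AN ALL-INTEGER PSEUDO PRIMAL-DUAL ALGORITHM WITH THREE ADJOINED ROWS: A PIVOT BOUND DEPENDING ONLY ON THE NUMBER OF VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glover's pseudo primal-dual method is an all-integer algorithm that is allowed to give up dual feasibility and later recover it. Its convergence theorem states that a feasible problem, with integer data and a lexicographically dual feasible tableau, is solved after finitely many pivots.

This paper extends the method so that a problem of the same form in $m$ variables, feasible or not, is solved after $O(m^{3m})$ pivots. The bound does not involve the number of constraints, the size of the coefficients, or the integrality gap. Every pivot is a unit pivot on a Gomory inequality, and all tableau entries are integers of polynomial length. The extension takes two liberties. Its source constraints are nonnegative combinations of columns, selected by linear programming and lattice reduction. It also adjoins at most three rows and nine columns to the tableau. One of these rows belongs to a 0-1 variable, and the other two to variables fixed at zero. With the 0-1 row alone, the method still runs in polynomial time for fixed $m$. If only zero rows are allowed, a classical example shows that no choice of pivots is polynomial, even for $m=2$.

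## 1. Introduction.

In this paper the finiteness theorem for the pseudo primal-dual method [15, Theorem 6] is strengthened, for an extension of that method, to a bound on the number of pivots in terms of the number of variables alone. The assumption that the problem has a solution is removed, and the growth of the tableau entries is controlled. We retain the row operations of [15] and its form of optimal tableau. We change the rule for choosing pivots and adjoin a 0-1 variable; Section 6 shows that a change of rule alone would not suffice.

Section 2 describes the problem. Section 3 reviews the permitted operations and the earlier work. The extension is specified in Section 4 and analyzed in Section 5, which ends with the main result, Theorem 6. Section 6 treats a family of problems that takes four pivots with the 0-1 row and arbitrarily many without it.

## 2. Notation and Statement of the Problem.

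We consider the problem

$$\text{Minimize } xb+b_0 \quad\text{subject to } xA\ge c,\ \ x \text{ integer},\tag{1}$$

where $x$ is a row of $m$ variables. The data are integers of total binary length $L$. As in [15], $A=(A^o,I)$ and $c=(c^o,0)$, so that $x\ge0$ is among the constraints, and every row of $(-b,A)$ is lexicographically (lex) negative. We do not assume that (1) has a solution. The initial tableau is

$$\begin{array}{c|c}-b&A\\ \hline b_0&c\end{array}$$

An *integer function* is an affine function with integer coefficients and integer constant. A *form* is a linear function of $x$ with integer coefficients. A *system of variables* is a list of integer functions $w_i$ that gives a one-to-one correspondence between integer points and integer vectors $w$. Writing the objective and the constraints in such a system gives its tableau, which is all-integer.

Let $f(x)=(xb+b_0,\ c-xA)$, and say that $x$ *precedes* $x'$ when $f(x)$ is lex smaller than $f(x')$. The bottom row of a tableau is the value of $f$ at $w=0$. The row of $w_i$ is the negative of the change in $f$ caused by a unit increase in $w_i$. A tableau is *optimal* when its upper rows are lex negative and its current $c$ is nonpositive.

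If (1) is feasible, one solution $x^*$ precedes all the others. Indeed, increasing a component of $x$ increases $f$ lexicographically, a set of nonnegative integer vectors has finitely many minimal elements, and $f$ is one-to-one. The point $x^*$ is optimal for (1) and is a vertex of the integer hull. Its components are therefore at most $(m+1)\Delta$, where $\Delta$ bounds the absolute subdeterminants of $A$ bordered by $c$ [23, Theorem 17.1].

We can thus compute an integer $U\ge1$ of polynomial length such that $\sum x_i^*\le U$ whenever $x^*$ exists. We adjoin the column $\sum x_i\le U$, and write $P$ for the polytope of real $x$ satisfying it and $xA\ge c$. "Polynomial" refers to a polynomial in $L$ that does not depend on $m$, unless the context says otherwise.

## 3. An Outline of All-Integer Pivoting.

**3.1. Pivots.**—Let $R$ be the set of real points that satisfy the columns of the tableau and make all current variables nonnegative. An integer function

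$$u=\sum_i g_iw_i-g$$

is *admissible* if $u>-1$ on $R$. Since $R$ is compact, $\sum g_iw_i\ge g-\theta$ then holds on $R$ for some $\theta$ with $0\le\theta<1$. By Farkas' lemma this inequality is a nonnegative combination of the columns and the conditions $w_i\ge0$, with its constant possibly relaxed. Rounding the constant upward gives the Gomory inequality $u\ge0$. Combinations of columns are allowed as sources in the bound escalation method [15, Section 3.2], although the algorithm of [15, Section 4] does not use them.

When $u$ is admissible and $g_s=\pm1$, a *pivot* replaces $w_s$ by $u$. The row $a^s$ becomes $\bar a^s=g_sa^s$, every other upper row $a^i$ becomes $a^i-g_i\bar a^s$, and $g\bar a^s$ is subtracted from the bottom row. The two signs of $g_s$ give the transformations of Steps 2 and 4 of [15]. The pivots of Gomory's all-integer algorithm [16] are also of this kind.

No cut is stored as a column, so a cut is forgotten when its variable is replaced. By induction, every integer point satisfying the columns makes every current variable nonnegative.

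**3.2. Adjoined rows.**—In [15, Section 6], Glover adjoins a row for a new variable $\zeta$, together with the columns $\zeta\ge0$ and $-\zeta\ge0$. We call this a *zero row*. The row of a variable that is forced to vanish may later be deleted. We use at most two zero rows at a time. We also adjoin one row of a kind not considered in [15], whose variable may take the values 0 and 1.

**3.3. Relation to earlier bounds.**—The convergence proofs in [15] and [16] are lexicographic and give no bound in terms of $m$. Cook, Coullard and Turán [8] showed that infeasibility always has a proof by $m^{O(m)}$ Chvátal-Gomory cuts. Cook [7] showed that such proofs of infeasibility can be carried out in polynomial workspace. Dadush and Tiwari [9] converted enumerative branching proofs into cutting plane proofs. These results concern the existence of proofs, and they do not require the retained cuts to be the variables of an all-integer tableau.

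For optimization, Basu, Conforti, Di Summa and Jiang [3] gave a polynomial split cut algorithm in the plane. The closest results in higher dimension are due to Bhardwaj and Narayanan [4]. In fixed dimension they construct split proofs of the integer hull whose length is polynomial in the input length. They also give an algorithm, each of whose cuts removes an optimal vertex, that uses $O_m(G+1)$ split cuts, where $G$ is the integrality gap.

Our count depends on neither the input length nor $G$, and it is attained with the weaker Gomory inequalities. On the other hand, [4] needs no additional variable, and our cuts need not remove an optimal vertex for the original objective.

**3.4. Background of the extension.**—Several known ideas enter the construction. The alternative between an integer point and a direction of small width is Lenstra's [22]. Lowering an objective level until the region becomes flat is used by Eisenbrand [12]. Tilting a cut from a face to the whole polytope is the device used in [8]; see also [23, Chapter 23]. Our Step 1 is a Dantzig cut [10] on a subset of the variables. Lexicographic orders chosen during the run appear in [2] and [20], and inequalities expressing a lexicographic bound appear in [6]. That auxiliary 0-1 variables can strengthen cuts is known from work on binary extended formulations [11].

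What remains to be done is to hold all the needed cuts in one system of variables, to pass between systems in a number of unit pivots independent of the data, to keep the entries short, and to recover an optimal tableau.

## 4. The Extension.

We first express the order of Section 2 by a single form. Compute a unimodular matrix $V$ of polynomial length such that $V(b,-A)$ is in row echelon form with positive leading entries [19]. Put $(e_1,\dots,e_m)=xV^{-1}$. Then $x$ precedes $x'$ exactly when $e(x)$ is lex smaller than $e(x')$.

Let $S$ be the simplex $x\ge0$, $\sum x_i\le U$. Choose an integer $N$ of polynomial length such that each $e_i$ varies by at most $N-1$ on $S$. Define

$$t_j=\sum_{i\le j}N^{j-i}e_i,\qquad t=t_m .$$

Since $(N-1)\sum_{i>j}N^{m-i}=N^{m-j}-1$, all real $x,x'\in S$ satisfy

$$\bigl|\,t(x)-t(x')-N^{m-j}\bigl(t_j(x)-t_j(x')\bigr)\bigr|<N^{m-j}.\tag{2}$$

For distinct integer points of $S$, apply (2) with the first $j$ at which their $e_j$ differ. It shows that $x$ precedes $x'$ exactly when $t(x)<t(x')$. The origin precedes each unit vector, so $t$ has positive coefficients. Put $B=1+\max_S t$. Then $0\le t\le B-1$ on $S$.

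The method keeps an integer $z$. Initially $z=B$. Once a solution in $P$ has been found, $z=t(\hat x)$, where the *incumbent* $\hat x$ is the last solution recorded. We adjoin a row for an integer variable $\tau$, and the three columns

$$\tau\ge0,\qquad \tau\le1,\qquad t(x)\le z-1+B\tau .\tag{3}$$

The last column is tightened whenever $z$ is lowered. Let $E$ be the set of real $(\tau,x)$ with $x\in P$ that satisfy (3).

The current variables are $w_0,\dots,w_m$. For a current index $d$, the variables $w_0,\dots,w_d$ are called *active*. Until the exit to Step 4 we have $w_0=\tau$, and there are forms $y_1,\dots,y_d$ such that

$$w_i-y_i \text{ is an integer combination of } 1,w_0,\dots,w_{i-1}\qquad(1\le i\le d).\tag{4}$$

Hence the equations $w_0=\dots=w_d=0$ are equivalent to $\tau=0$ and $y_i=\kappa_i$ $(1\le i\le d)$, for certain integers $\kappa_i$. Write

$$E_d=E\cap\{w_0,\dots,w_d\ge0\},\qquad F=E\cap\{w_0=\dots=w_d=0\}.$$

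Finally, fix one of the two functions

$$\omega(k)=k^2(k+1)\qquad\text{or}\qquad\omega(k)=k(k+1)2^k .$$

The first gives fewer pivots, and the second gives less work per pivot.

Starting from $w_0=\tau$, $w_i=x_i$ and $d=0$, the method is as follows.

1. If $F$ is nonempty, go to 2. Otherwise let $j\le d$ be the least index such that $w_0=\dots=w_j=0$ has no solution in $E_d$. Pivot to replace $w_j$ by
$$w_0+w_1+\dots+w_j-1,$$
and set $d=j$. If $j=0$, go to 4. If $j>0$, repeat 1.

2. Carry out the search of Theorem 2, which may record a new incumbent and lower $z$. If $F$ is now empty, return to 1. Otherwise the search supplies a form $y$ that varies by at most $\omega(m-d)$ on $F$.

3. By a polynomial linear programming algorithm, find
$$\mu=\min\{y:\ (\tau,x)\in E,\ \tau=0,\ y_i=\kappa_i\ (1\le i\le d)\}$$
and dual multipliers for the equations. These give a function $\varphi=\beta_0\tau+\sum\beta_i(y_i-\kappa_i)$ such that $y+\varphi\ge\mu$ on $E$. Write $\varphi=\sum_{i=0}^d\alpha_iw_i$, and put
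$$v=y+\sum_{i=0}^d\lceil\alpha_i\rceil w_i-\lceil\mu\rceil .$$
Extend $y_1,\dots,y_d,y$ to a basis of the forms by a Hermite normal form computation. To each further basis element add $U$ times the sum of its absolute coefficients, which makes it nonnegative on $S$. By Theorem 1, replace $w_{d+1},\dots,w_m$ by $v$ followed by these functions. Set $y_{d+1}=y$, increase $d$ by one, and return to 1.

4. If there is no incumbent, stop: the problem has no solution. Otherwise adjoin the column $t(x)\ge z\tau$. By Theorem 1, replace $w_1,\dots,w_m$ by
$$v_j=t_j(x)-t_j(\hat x)\qquad(1\le j\le m).$$
Delete the row of $w_0=\tau-1$ and all adjoined columns, and stop.

Property (4) is preserved by Steps 1 and 3. Steps 1 to 3 pay no attention to dual feasibility, and Step 4 is the only recovery phase.

The plan of the proof is as follows. Theorems 1 and 2 supply the two procedures that the method calls. Theorem 3 bounds the number of steps before the recovery, and Theorem 4 bounds the entries. Theorem 5 shows that the recovery carries the bottom row all the way to its optimal value. The corresponding guarantee in [15, Theorem 5] is the advance of one simplex pivot.

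## 5. Lemmas, Theorems, and Proofs.

Suppose that some current variables are to be *retained*. Call an integer function *safe* if it exceeds $-1$ at every real point that satisfies the columns and makes the retained variables nonnegative. A safe function stays admissible however the other variables are changed.

The columns confine $\tau$ and the $x_i$ to $[0,U]$. Any integer function of $(\tau,x)$ therefore becomes safe when its constant is reset to $U$ times the sum of the absolute values of its other coefficients. We call this the *standard constant*.

**Theorem 1.** *Let $v_1,\dots,v_k$ be safe functions that form a system of variables together with the retained variables. Then the $k$ variables not retained can be replaced by $v_1,\dots,v_k$ in $O(k^3)$ pivots, using at most two zero rows at a time. The time and the lengths of all intermediate entries are polynomial in the lengths of the columns and of the old and new variables. Without zero rows the same holds, except that the number of pivots is bounded by a polynomial in those lengths.*

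We first treat a change of two variables. The argument is a version of Whitehead's factorization of $\operatorname{diag}(M,M^{-1})$ into block triangular matrices.

**Lemma 1.** *Let $p,q$ be two variables that are not retained. Let $(p',q')=(p,q)M+\gamma$ be safe functions, where $M$ is a unimodular $2\times2$ matrix and $\gamma$ is an integer vector. With two zero rows, $p,q$ can be replaced by $p',q'$ in four pivots.*

**Proof of Lemma 1.** Adjoin zero rows for $\zeta_1,\zeta_2$, with entries 0 in the old columns. Replace $\zeta_1$ by $p''=p'+\zeta_1$, and then $\zeta_2$ by $q''=q'+\zeta_2$. These functions are admissible, since the $\zeta_i$ vanish on $R$, and both pivot coefficients are 1. Now define

$$(\eta_1,\eta_2)=-(\zeta_1,\zeta_2)M^{-1}=(p,q)-\bigl((p'',q'')-\gamma\bigr)M^{-1}.$$

The first expression shows that $\eta_1,\eta_2$ are integer functions vanishing on $R$, so they are admissible. The second shows that $p$ may be replaced by $\eta_1$, and then $q$ by $\eta_2$, each with pivot coefficient 1.

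Deleting the rows of $\eta_1,\eta_2$ amounts to setting $\zeta_1=\zeta_2=0$. The four columns adjoined with the zero rows become $0\ge0$ and are deleted. The variables $p'',q''$ become $p',q'$. ∎

**Proof of Theorem 1.** Let $w$ be the row of variables not retained. Then $v=wW+r$, where $W$ is unimodular and $r$ consists of integer functions of the retained variables.

The Hermite normal form algorithm of Kannan and Bachem [19] reduces $W$ to the identity in polynomial time. It uses $O(k^3)$ unimodular operations, each on at most two columns, and all its intermediate matrices have polynomial length. Read backward, these operations lead from $w$ to $wW$, changing at most two variables at a time.

Carry out these changes, giving each new variable the standard constant. Each change takes at most four pivots by Lemma 1; a change of sign takes one. Afterward the $i$th variable differs from $v_i$ by an integer function of the retained variables, so $k$ further pivots finish the replacement. All intermediate variables have polynomial length, and by Cramer's rule so do the tableau entries.

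Without zero rows, use the euclidean algorithm to factor each $2\times2$ operation into changes of sign and additions of a multiple of one variable to the other. The number of factors and the lengths of the partial products are polynomial. With standard constants, each factor is one pivot. ∎

For a form $y$, let $|y|$ be the euclidean length of its coefficient vector. Let $\Gamma$ be the largest such length among $t$ and the constraints of $P$.

**Theorem 2.** *Suppose that $F$ is nonempty at Step 2, and let $k=m-d$. There is a search that either leaves $z$ unchanged or lowers it to $t(\hat x)$ for a new integer point $\hat x\in P$. At its end, either $F$ is empty, or $k\ge1$ and a form $y$ has been found such that*

*(i) $y_1,\dots,y_d,y$ can be extended to a basis of the forms;*

*(ii) $y$ varies by at most $\omega(k)$ on $F$;*

*(iii) $|y|\le\omega(k)\Gamma+\sum_{i\le d}|y_i|$.*

*The search uses $O(1+\log B)$ applications of Lemma 2. Its other work is polynomial in $L$ and the lengths of the current variables and forms.*

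The following lemma is standard. We include its proof to fix the constants.

**Lemma 2.** *Given a full-dimensional rational polytope $K\subset\mathbb R^k$, one can find either an integer point of $K$ or a primitive integer linear function that varies by at most $\omega(k)$ on $K$. For the first choice of $\omega$, the time is $k^{O(k)}$ times a polynomial in the length of the description of $K$. For the second choice it is polynomial in that length.*

**Proof of Lemma 2.** In polynomial time one finds an ellipsoid in $K$ whose enlargement about its center by the factor $(k+1)\sqrt k$ contains $K$ [17, Theorem 4.6.1]. Use the euclidean norm in which this ellipsoid has radius 1.

Take a basis of $\mathbb Z^k$, and let $\ell_1,\dots,\ell_k$ be its Gram-Schmidt lengths. Successive rounding [1] gives an integer point within $\frac12(\sum\ell_i^2)^{1/2}$ of the center. If that point is not in $K$, then $\ell_i>2/\sqrt k$ for some $i$.

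For the first choice of $\omega$, take a Korkine-Zolotarev basis, computed by Kannan's algorithm [18]. Then $\ell_i$ is the minimum of the lattice obtained by projecting orthogonally to the first $i-1$ basis vectors. The dual of that lattice lies in the dual of $\mathbb Z^k$. By Minkowski's theorem, the minima of a lattice of rank at most $k$ and of its dual have product at most $k$. A shortest vector in the dual of $\mathbb Z^k$, also computed by [18], thus has length at most $k^{3/2}/2$. It is primitive, and it varies on $K$ by at most $2(k+1)\sqrt k\cdot k^{3/2}/2=k^2(k+1)$.

For the second choice, take a basis reduced in the sense of [21]. Then $\ell_k\ge2^{-(k-1)/2}\ell_i$. The last vector of the dual basis has length $1/\ell_k$, so it varies on $K$ by at most $k(k+1)2^{(k-1)/2}$. ∎

**Proof of Theorem 2.** If $k=0$, then $F$ is a single integer point $(0,\hat x)$. Record $\hat x$ as the incumbent, which makes $F$ empty.

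Let $k\ge1$, and put $H=\{x:y_i=\kappa_i,\ 1\le i\le d\}$. With $\tau=0$, the variables $w_{d+1},\dots,w_m$ identify the integer points of $H$ with $\mathbb Z^k$. For an integer $T$, let

$$P_T=P\cap H\cap\{t\le T\},$$

so that $F=\{0\}\times P_{z-1}$. Let $K_T\subset H$ be obtained from $P_T$ by relaxing each constraint of $P$, and the constraint $t\le T$, by $1/2$. The polytopes $K_T$ and $P_T$ have the same integer points. If $P_T$ is nonempty, $K_T$ contains a ball of $H$ of radius $1/(2\Gamma)$.

To *test* $T$, first decide whether $P_T$ is empty. If it is not, apply Lemma 2 to $K_T$. The test *succeeds* if it returns an integer point.

Test $z-1$. If this test fails, it has returned a direction, which we keep. If it succeeds, bisect between $-1$ and $z-1$; the test of $-1$ fails because $P_{-1}$ is empty. Always keep a failure at the lower end and a success at the upper end. No monotonicity of the test is needed. We arrive at a value $T$ that fails while $T+1$ succeeds.

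Record the point found for $T+1$ as the incumbent. The new $z$ satisfies $z-1\le T$, so the new $F$ lies in $\{0\}\times P_T$. If $F$ is nonempty, the test of $T$ must have returned a direction, which we keep.

In either case the kept direction is a primitive combination of $w_{d+1},\dots,w_m$. Let $y$ be its linear part in $x$. Then (ii) holds, and (i) follows from (4) and primitivity.

Let $\bar y$ be the orthogonal projection of the coefficient vector of $y$ on the linear space parallel to $H$. On the ball in $K_T$ the form $y$ varies by $|\bar y|/\Gamma$, so $|\bar y|\le\omega(k)\Gamma$. Also $y-\bar y=\sum\gamma_iy_i$ for some reals $\gamma_i$. Subtracting $\sum\lfloor\gamma_i\rfloor y_i$ from $y$ preserves (i) and (ii), and gives (iii). ∎

Put $\Omega=\prod_{k=1}^m(\omega(k)+1)$.

**Theorem 3.** *Steps 1 and 3 use only admissible functions. Step 4 is reached after at most $2\Omega+1$ pivots at Step 1 and at most $2\Omega$ executions of Step 3.*

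**Proof of Theorem 3.** At Step 1, the functions $w_0,\dots,w_j$ are nonnegative on $E_d$ and have no common zero there. Hence $w_0+\dots+w_j-1>-1$ on $E_d$, and $E_d\supseteq R$. At Step 3 we have, on $E_d$,

$$v\ \ge\ y+\varphi-\lceil\mu\rceil\ \ge\ \mu-\lceil\mu\rceil\ >-1 .$$

Thus $v$ is safe when $w_0,\dots,w_d$ are retained. The other new functions have standard constants. By (4) and Theorem 2(i), the new list is a system of variables, so Theorem 1 applies.

Say that Step 3 *opens level* $j$ when it raises $d$ to $j$. The level is *closed* by the next Step 1 pivot of index less than $j$. While the level is open, $w_0,\dots,w_{j-1}$ do not change, and $E$ can only shrink.

Consider one such period. Let $F^0$ be the set $F$ used at its opening, and let $k=m-j+1$. Initially, on $F^0$,

$$w_j=y_j-\lceil\mu\rceil\le\omega(k).$$

Each Step 1 pivot of index $j$ lowers $w_j$ by exactly 1 on $F^0$, since $w_0,\dots,w_{j-1}$ vanish there. After $\omega(k)+1$ such pivots, $w_j$ is negative on $F^0$. The equations $w_0=\dots=w_{j-1}=0$ then have no solution in $E_j$, and the next execution of Step 1 closes the level. Hence

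$$\text{the period contains at most }\omega(k)+1\text{ Step 1 pivots of index }j.\tag{5}$$

Two openings of level $j+1$ within the period are separated by a Step 1 pivot of index $j$, and no opening occurs after $\omega(k)+1$ such pivots. So level $j+1$ is opened at most $\omega(k)+1$ times in the period.

Level 1 is opened at most once. By induction, the number of openings of level $j$ and the number of Step 1 pivots of index $j$ are each at most $\prod_{k=m-j+1}^m(\omega(k)+1)$. Every factor is at least 2, so these products sum over $j\ge1$ to at most $2\Omega$. There is at most one Step 1 pivot of index 0.

Finally, every visit to Step 2 is followed directly by Step 3 or by a pivot at Step 1. The method therefore reaches Step 4. ∎

**Theorem 4.** *Throughout Steps 1 to 3, all variables and all tableau entries have length polynomial in $L$.*

**Proof of Theorem 4.** Write $\omega=\omega(m)$. By Theorem 2(iii) and induction on $i$, we have at all times

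$$|y_i|\le2^{i-1}\omega\Gamma .$$

At Step 3 the set $F$ is nonempty, so $|\kappa_i|\le U|y_i|$. Also $0\le z\le B$. The linear program of Step 3 is stated in these quantities and does not mention the $w_i$. Its length is therefore bounded by one polynomial for the whole run. The same then holds for $\mu$, for $\varphi$, and for the forms that complete the basis.

For an affine function $u$ of $(\tau,x)$, let $\|u\|$ be its largest absolute coefficient, the constant included. We have shown that $\|y+\varphi-\lceil\mu\rceil\|\le C$ at every Step 3, for some $C\ge2$ with $\log C$ polynomial. Since

$$v=\bigl(y+\varphi-\lceil\mu\rceil\bigr)+\sum_{i\le d}\bigl(\lceil\alpha_i\rceil-\alpha_i\bigr)w_i,$$

it follows that $\|v\|\le C+\sum_{i\le d}\|w_i\|$.

Let $\sigma_j$ be the largest value of $1+\sum_{i\le j}\|w_i\|$ at times when $w_j$ is active. Thus $\sigma_0=2$. While level $j+1$ is open, $w_{j+1}$ changes only by the addition of $w_0+\dots+w_j-1$. By (5) this happens at most $\omega+1$ times. Therefore

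$$\sigma_{j+1}\le\sigma_j+(C+\sigma_j)+(\omega+1)\sigma_j=C+(\omega+3)\sigma_j .$$

Hence $\sigma_j\le(\omega+4)^jC$, whose logarithm is polynomial for either choice of $\omega$.

Between applications of Theorem 1, each variable that is not active is an original $x_i$, a basis-completing form with its standard constant, or a formerly active variable. All these obey polynomial bounds that hold for the whole run. Cramer's rule bounds the tableau entries at these times, and Theorem 1 bounds the variables and entries during each replacement. ∎

**Theorem 5.** *If there is no incumbent at Step 4, problem (1) has no solution. Otherwise $\hat x=x^*$, and Step 4 produces in $O(m^3)$ pivots an optimal tableau of the original dimensions, with bottom row $f(x^*)$. Its variables are nonnegative at every integer point of $P$, and all entries met in Step 4 have polynomial length.*

**Proof of Theorem 5.** On entering Step 4, $\tau-1$ is a current variable. By Section 3.1, no integer point of $E$ has $\tau=0$. By (3), no integer point of $P$ has $t\le z-1$.

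If there is no incumbent, then $z=B$, so $P$ has no integer point. By the choice of $U$, (1) has no solution. Otherwise $\hat x$ minimizes $t$ over the integer points of $P$, and so $\hat x=x^*$. In this case $(1,x)$ satisfies all the columns, including $t\ge z\tau$, for every integer $x\in P$.

Retain $\tau-1$. Every real point satisfying the columns and $\tau\ge1$ has $t(x)\ge z=t(\hat x)$. By (2), it has $t_j(x)-t_j(\hat x)>-1$. Thus each $v_j$ is safe. The forms $t_j$ arise from the $e_j$ by a triangular substitution with unit diagonal, so Theorem 1 applies. The $v_j$ have polynomial length, and they are nonnegative at the integer points of $P$ by Section 3.1.

The column $\tau\le1$ forces $\tau-1$ to vanish, so its row may be deleted. What remains is the tableau of (1) in the variables $v_1,\dots,v_m$. These vanish at $x^*$, so the bottom row is $f(x^*)$, and the current $c$ is nonpositive.

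Finally, $e_1=t_1$ and $e_j=t_j-Nt_{j-1}$ for $j>1$. A unit increase in $v_j$ alone thus leaves $e_1,\dots,e_{j-1}$ unchanged and raises $e_j$ by 1. It increases $f$ lexicographically, so the row of $v_j$ is lex negative. ∎

**Remark 1.** Let $z$ have its final value. For each integer $x\in P$, the conditions $0\le\tau\le1$ and $z\tau\le t(x)\le z-1+B\tau$ have exactly one integer solution $\tau$. They define $\tau$ without restricting $x$, and they imply every earlier version of (3). In retrospect, then, the whole run is a sequence of Gomory cuts for one fixed reformulation of the bounded problem.

**Theorem 6.** *Let problem (1) satisfy the assumptions of Section 2. The method of Section 4 either determines correctly that there is no solution, or ends with an optimal tableau whose bottom row gives the optimal solution $x^*$. The tableau never has more than three adjoined rows and nine adjoined columns, and its entries have length polynomial in $L$. Moreover:*

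*(a) With $\omega(k)=k^2(k+1)$, the number of pivots is $O(m^{3m})$, with an absolute implied constant. The total time is $m^{O(m)}L^{O(1)}$.*

*(b) With $\omega(k)=k(k+1)2^k$, the number of pivots is $2^{O(m^2)}$. Each pivot is selected and executed in time polynomial in $L$.*

*(c) If zero rows are not used, one adjoined row and five adjoined columns suffice. The pivot bounds in (a) and (b) are then multiplied by a polynomial in $L$, and the other assertions are unchanged.*

**Proof of Theorem 6.** Correctness follows from Theorems 3 and 5, and the bound on the entries from Theorems 4 and 5. The adjoined rows are that of $\tau$ and two zero rows. The adjoined columns are $\sum x_i\le U$, the three in (3), the one in Step 4, and four for the zero rows.

By Theorems 1, 3 and 5 there are $O(m^3\Omega)$ pivots. In case (a), $\omega(k)+1\le k^2(k+2)$, so

$$m^3\Omega\le m^3(m!)^2(m+2)!=O(m^{3m}).$$

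In case (b), $\Omega=2^{O(m^2)}$.

By Theorem 4, every linear program, every Hermite normal form computation and every application of Lemma 2 has input of polynomial length. Between consecutive pivots there is at most one search, and there are polynomially many of these computations. The time bounds now follow from Lemma 2. Part (c) follows from the last assertion of Theorem 1. ∎

## 6. An Example Problem and Comments.

The following family is a version of the classical triangle of large Chvátal rank [23, Chapter 23]. Let $h\ge2$ be an integer.

**Example Problem.**

$$\begin{aligned}\text{Minimize}\quad&x_2\\ \text{s.t.}\quad&-2hx_1+x_2\ge-h\\ &\phantom{-}2hx_1+x_2\ge h\\ &\phantom{-}x_1,x_2\ge0\end{aligned}$$

The initial tableau is

$$\begin{array}{c|cc|cc}0&-2h&2h&1&0\\ -1&1&1&0&1\\ \hline 0&-h&h&0&0\end{array}$$

Here $e_1=x_2$ and $e_2=x_1$. We may take $U=h+1$ and $N=h+2$, so that $t=Nx_2+x_1$ and $B=1+N(h+1)$.

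Suppose that the search at Step 2 returns the incumbent $(0,h)$ and the form $y=x_1$. Then $z=Nh$. Adding $N$ times the second constraint to the last column of (3) gives

$$(2hN-1)x_1+B\tau\ge1 .$$

Since $B\le2hN-1$, the first pivot replaces $x_1$ by $x_1+\tau-1$.

Now $\tau=0$ would force $x_1\ge1$ and hence $x_2\ge h$, contrary to (3). The second pivot therefore replaces $\tau$ by $\tau-1$. At Step 4, two more pivots introduce $v_1=x_2-h$ and $v_2=N(x_2-h)+x_1$. After the deletions we have

$$\begin{array}{c|cc|cc}-1&2hN+1&1-2hN&-N&1\\ 0&-2h&2h&1&0\\ \hline h&-2h&0&0&-h\end{array}$$

This tableau is optimal and gives $x=(0,h)$. Four pivots have sufficed, whatever the value of $h$. The classical rank argument shows what happens without $\tau$.

**Theorem 7.** *Suppose that only zero rows, with their columns, and a column $x_1+x_2\le U$ with $U\ge h+1$ may be adjoined to the example problem. Then every sequence of pivots leading to an optimal tableau has length at least $2h$. This applies in particular to the algorithms of [15] and [16].*

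**Proof of Theorem 7.** Set all adjoined variables to zero. The feasible points $(0,h)$ and $(1,h)$ always lie in $R$. We claim that $(1/2,s/2)\in R$ after $s$ pivots, for $s\le2h$. This holds for $s=0$.

Suppose that it holds for some $s<2h$, and let $u$ be the next admissible function. By convexity, the point $(1/2,(s+1)/2)$ lies in $R$ before the pivot. It remains to show that $u$ is nonnegative there.

The value $u(1/2,s/2)$ is a multiple of $1/2$ exceeding $-1$, so it is at least $-1/2$. If the coefficient of $x_2$ in $u$ is at least 1, the claim follows. If that coefficient is at most 0, then

$$u\bigl(\tfrac12,\tfrac{s+1}2\bigr)\ge u\bigl(\tfrac12,h\bigr)=\tfrac12\bigl(u(0,h)+u(1,h)\bigr)\ge0 .$$

In an optimal tableau, $x_2\ge h$ throughout $R$. Hence at least $2h$ pivots are needed. ∎

The dependence on $m$ in Theorem 6 can be reduced if the work of selection is disregarded. Wang and Xue [24, Theorem 1.1] show that a convex body in $\mathbb R^k$ with no interior integer point has lattice width less than $2k$. Taking $\omega(k)=2k$ in our proofs then gives $O(m^3\,2^m(m+1)!)=O(m^m)$ pivots. Some exponential dependence is unavoidable. On an infeasible problem, setting the adjoined variables to zero turns the run into a Chvátal-Gomory refutation for $P$, and such refutations can require a number of cuts exponential in $m$ [5].

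Theorem 6 concerns what all-integer pivoting can achieve. It does not improve the best running time for integer programming by unrestricted methods, for which see [25], and we make no claim about computational practice. We do not know whether the zero rows can be removed while keeping both a pivot bound in terms of $m$ alone and entries of polynomial length. Nor do we know whether the bounding forms with several columns of [13], or the single-column rules of [14] and [15], can take over the work that linear programming does here.
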